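# BAYESIAN MULTISTAGE TRIALS WITH IRREGULAR HORIZONS

Claude

*Autonomous unpublished manuscript*

A known and an unknown Bernoulli treatment are allocated in stages to a random number $N$ of patients. Witmer (1986) showed that the known treatment can be reserved for the last stage if the distribution of $N$ is regular, that is, if the expected number of remaining patients never increases.

This is extended to every distribution with finite mean. Let $\rho$ be the highest level to which the expected number of remaining patients ever increases. If $EN\ge 21\lceil\rho\rceil$, then the known treatment is not needed in the first stage, whatever the prior and the number of stages. The conclusion fails if $EN<\rho$. A corresponding criterion applies to each later patient, and Witmer's theorem is the case $\rho=0$.

For two stages $EN\ge(4/e)\rho$ suffices, and $4/e$ is best possible. An exact two-stage criterion is found when responses may carry auxiliary information.

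**1. Introduction.** Consider a trial in which each patient is given one of two treatments, with success or failure as the result. The success probability $\theta_1$ of treatment 1 is known. That of treatment 2, $\theta_2$, has a prior $\Pi$ with mean $\mu$, and responses are independent given $\theta_2$. The number $N$ of patients is independent of $\theta_2$ and of the responses. It has a distribution $Q$ on the positive integers with finite mean. We maximize the expected number of successes, so patient $i$ carries weight $\alpha_i=P(N\ge i)$.

The trial has $D\ge2$ stages, some of which may be empty. Responses become available at the end of a stage, and the length and allocations of the next stage are then chosen. As in Witmer (1986), $K1$ and $K2$ are the numbers of first-stage patients on the two treatments. Optimal strategies always exist (his Theorem 3), and $K1^*$ is the least value of $K1$ among them. If $K1^*>0$, it pays to postpone experimentation.

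For fully sequential trials, Bradt, Johnson, and Karlin (1956) treated known $N$, and Bellman (1956) treated geometric weights. Berry and Fristedt (1979) introduced regularity, which covers both. They showed that it is necessary and sufficient for the following to hold for all $\theta_1$ and $\Pi$: some optimal strategy never leaves treatment 1 after using it.

Witmer (1986, Theorems 7 and 8 and Corollary) showed that regularity gives $K1^*=0$ for every $D$, and hence confines treatment 1 to the last stage. He also gave an example, with $N\le4$, showing that regularity is not necessary for $K1^*=0$.

Later work concerns other two-stage schemes (Clayton and Witmer, 1988), delayed responses (Eick, 1988), the structure and computation of staged designs (Cheng and Berry, 1995; Hardwick and Stout, 2002), and exponential families (Yu, 2011). We know of no earlier general condition for $K1^*=0$ that is weaker than regularity.

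We show that the number and frequency of departures from regularity are unimportant. Up to an absolute constant, the question is decided by the level at which they occur. Section 2 defines this level and bounds the growth of information in Bernoulli sampling. Section 3 treats two stages. Section 4 contains the main result, Theorem 4, which applies to any number of stages. Its constant 21 is not claimed to be best, but it cannot be replaced by a number below 2.

**2. Distributions on N and the growth of information.** Time $t$ is the moment at which $t$ patients have been treated. Put
$$g_t=\sum_{i>t}\alpha_i,\qquad r_t=g_t/\alpha_{t+1}=E(N-t\mid N>t),$$
with $r_t=1$ if $g_t=0$. Then $g_0=r_0=EN$. Since $\alpha_i$ is nonincreasing,
$$g_{t+1}=(1-1/r_t)g_t,\qquad g_{t+j}\ge(1-j/r_t)g_t. \tag{1}$$
The distribution $Q$ is *regular* if $g_tg_{t+2}\le g_{t+1}^2$ for all $t$, or equivalently if $r_t$ is nonincreasing.

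DEFINITION. The *level of irregularity* after time $m$ is
$$\rho_m=\sup\{r_{t+1}:\ t\ge m,\ r_{t+1}>r_t\},$$
where the supremum of the empty set is 0. We write $\rho=\rho_0$.

Thus $\rho=0$ if $Q$ is regular, and $\rho>1$ otherwise. We shall often use the fact that
$$\max(r_t,b)\text{ is nonincreasing in }t\quad\text{whenever } b\ge\rho. \tag{2}$$

Let $\mu_k$ be the posterior mean of $\theta_2$ after $k$ observations on treatment 2, and put
$$c=\theta_1-\mu,\qquad h(k)=E(\theta_1-\mu_k)^+.$$
By Jensen's inequality $h$ is nondecreasing. It need not be concave; compare Radner and Stiglitz (1984). The following substitute for concavity is the only special property of Bernoulli sampling that our sufficient conditions use.

LEMMA 1. *If $c\ge0$, then $h(k)/k$ is nonincreasing for $k\ge1$. If $c\le0$, the same is true of $\{h(k)-c\}/k=E(\theta_1-\mu_k)^-/k$.*

PROOF. Interchanging success and failure reduces the second statement to the first. Let $c\ge0$ and $G(p)=E[\theta_1-\theta_2;\ \theta_2\le p]$. Then $G(p)\ge0$ for $p\le\theta_1$, and $G(p)\ge c\ge0$ for $p>\theta_1$.

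Let $S_k$ be the number of successes in $k$ observations, and let $F_k(s)=E[\theta_1-\theta_2;\ S_k\le s]$. Since $\mu_k$ is nondecreasing in $S_k$ and $F_k(k)=c\ge0$, we have $h(k)=\max_{0\le s\le k}F_k(s)$.

Write $\pi_{k,s}(p)=\binom ks p^s(1-p)^{k-s}$. For $0\le s<k$ we have $P(S_k\le s\mid\theta_2)=k\int_{\theta_2}^1\pi_{k-1,s}(p)\,dp$, so
$$F_k(s)/k=\int_0^1G(p)\,\pi_{k-1,s}(p)\,dp.$$
For $0\le s\le k$ and $z=s/k$, the Cauchy–Schwarz inequality gives
$$(1-z)\pi_{k-1,s}+z\pi_{k-1,s-1}=\Big\{\frac{(1-z)^2}{1-p}+\frac{z^2}{p}\Big\}\pi_{k,s}\ge\pi_{k,s}.$$
Integration against $G$ yields $F_{k+1}(s)/(k+1)\le h(k)/k$ for $s\le k$. This also holds for $s=k+1$, because $c\le h(k)$. □

**3. Trials with two stages.** Let $D=2$. Witmer's Theorems 4 and 5 state, for every $Q$, that $K1^*=0$ if $c\le0$, and that treatment 1 may be placed first within the first stage if $c>0$. In the latter case the gain of $(K1,K2)=(m,k)$ over exclusive use of treatment 1 is
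$$V(m,k)=h(k)g_{m+k}-cg_m. \tag{3}$$
In particular $V(m,0)=0$.

THEOREM 1. *Let $D=2$. If $EN\ge(4/e)\rho$, then $K1^*=0$ for all $\theta_1$ and $\Pi$. If $EN<\rho$, then $K1^*>0$ for some $\theta_1$ and $\Pi$.*

PROOF. Suppose that $a=EN\ge4\rho/e$ and $c>0$. We show that for $m,k\ge1$ with $g_m>0$ there is a $j\in\{1,\dots,k\}$ such that
$$k\,g_{m+k}/g_m\le j\,g_j/g_0. \tag{4}$$
By Lemma 1, $h(j)\ge(j/k)h(k)$. So (4) gives $V(m,k)\le(g_m/g_0)V(0,j)\le\max\{V(0,0),V(0,j)\}$, and hence $K1^*=0$.

Let $T\le\infty$ be the first $t$ with $r_t\le\rho$. If $k\le T$, then (2) gives $r_{m+i}\le r_i$ for $i<k$, so that
$$g_0g_{m+k}\le g_mg_k. \tag{5}$$
By symmetry (5) also holds if $m\le T$. In both cases take $j=k$.

Otherwise $m>T$, so $\rho>1$ and $g_{m+k}/g_m\le(1-1/\rho)^k$. If $k\le a/2$, then convexity, the inequality $e^{-2/e}<1/2$, and (1) give
$$(1-1/\rho)^k\le e^{-4k/(ea)}\le1-k/a\le g_k/g_0.$$
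Again take $j=k$.

If $k>a/2$, let $j$ be an integer nearest to $a/2$, so that $1\le j\le k$. We have $-\log(1-1/\rho)\ge1/(\rho-\frac12)$ and $1/(4a)<e/16<1/(2e)$. Therefore
$$k(1-1/\rho)^k\le\frac{\rho-\frac12}{e}\le\frac a4-\frac1{4a}\le j(1-j/a)\le j\,g_j/g_0.$$
This proves (4).

Now let $EN<\rho$. Then $r_s>r_0$ for some $s$, and we can choose $z$ with $g_1/g_0<z<g_{s+1}/g_s$. Take $\theta_1=\frac12$, and put prior masses in the ratio $1:(1-z)$ on 0 and 1. Up to a common positive factor, $c=z$ and $h(k)=1$ for $k\ge1$. Thus $V(0,k)\le0<V(s,1)$ for all $k$. □

The constant $4/e$ cannot be lowered.

EXAMPLE 1. Fix integers $n\ge1$ and $b\ge2$, and let $\beta=1-1/b$ and $0<\eta<\frac12$. Let $\alpha_i=1$ for $i\le n$ and $\alpha_{n+i}=\eta\beta^{i-1}$ for $i\ge1$. Then $EN=n+\eta b$ and $\rho=b$.

Take $\theta_1=1-\varepsilon/2$, and put prior masses in the ratio $1:(1-\varepsilon z)$ on $1-\varepsilon$ and 1. After rescaling utilities,
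$$c=z,\qquad h(k)=\max(z,w_k),\qquad w_k=\{1-(1-\varepsilon)^k\}/\varepsilon.$$
Here $w_k\le k$, and $w_k\to k$ as $\varepsilon\to0$.

Suppose that $n/4<z<b\beta^b$. For small $\varepsilon$ we have $V(n,b)\ge g_n(w_b\beta^b-z)>0$. For small $\eta$ we have $\sup_k kg_k\le n^2/4+O(\eta)<zg_0$, so $V(0,k)\le0$ for all $k$. Hence $K1^*>0$. Since $\beta^b\to1/e$ as $b\to\infty$, the ratio $EN/\rho$ can be brought arbitrarily close to $4/e$.

Inequality (5) is the "new better than used" property of reliability theory (Barlow and Proschan, 1975) for the survival function $g_t/g_0$. It is the exact criterion when Lemma 1 is unavailable. By a *model with markers* we mean one in which each response to treatment 2 is recorded together with a finite-valued marker. The pairs are i.i.d. given an unknown parameter, which determines $\theta_2$.

THEOREM 2. *Let $D=2$. Then $K1^*=0$ for all models with markers, all priors, and all $\theta_1$ if and only if (5) holds for all $m,k\ge1$.*

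COMMENT. Witmer's irregular example has $\alpha=(1,1,a,a,0,\dots)$ and satisfies (5). Example 1 violates (5) at $m=k=n$ when $\eta$ is small, however large $n/b$ may be. So with markers no constant would do in Theorem 1. The construction below borrows the idea of threshold secret sharing (Blakley, 1979; Shamir, 1979).

PROOF. The reductions leading to (3) use only that $\mu_k$ is a martingale and that $\alpha_i$ is nonincreasing. Under (5), $V(m,k)\le(g_m/g_0)V(0,k)$, which proves sufficiency.

If (5) fails, choose $z$ with $g_k/g_0<z<g_{m+k}/g_m$. Take $\theta_1=\frac12$, and put masses in the ratio $1:(1-z)$ on $\theta_2=\frac12-\varepsilon$ and $\theta_2=\frac12+\varepsilon$. The markers lie in $\mathbb F_q^k$, for a prime $q$, and are independent of the responses given the parameter. In the second case they are uniform on the whole space. In the first they are uniform on a uniformly chosen subspace of dimension $k-1$, which is part of the parameter.

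Let $P_j^-$ and $P_j^+$ be the laws of $j$ observations in the two cases. After rescaling,
$$c=z,\qquad h(j)=\sum_\omega\{P_j^-(\omega)-(1-z)P_j^+(\omega)\}^+\le1.$$
Let $q\to\infty$ and $\varepsilon\to0$. In either case $k-1$ markers are linearly independent with probability tending to 1, and are then uniform over all independent tuples. Hence $h(k-1)\to z$. On the other hand, $k$ markers are always linearly dependent in the first case, and are so with vanishing probability in the second. Hence $h(k)\to1$.

For $j<k$ we have $V(0,j)\le\{h(k-1)-z\}g_0\to0$. For $j\ge k$ we have $V(0,j)\le g_k-zg_0<0$. But $V(m,k)\to g_{m+k}-zg_m>0$, so eventually $K1^*>0$. □

**4. Trials with any number of stages.** Nothing is learned within a stage, so we may make decisions one patient at a time. A *state* $x$ consists of the current distribution of $\theta_2$, the number of pending responses to treatment 2, and the number $d$ of stage changes still allowed. Initially $d=D-1$. Let $c=c(x)$ be $\theta_1$ minus the current mean. There are three moves:

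- Assigning treatment 1 advances time and leaves $x$ unchanged.
- Assigning treatment 2 advances time and adds a pending response, giving a state $x'$.
- A *look*, allowed if $d\ge1$, takes no time, reveals the pending responses, and lowers $d$ by one. It gives a random state $X$ with $Ec(X)=c(x)$.

Let $\Phi_t(x)$ be the maximal gain, from state $x$ at time $t$, over exclusive use of treatment 2. Then
$$\Phi_t(x)=\sup E\sum_{i\ge1}\alpha_{t+i}Y_i, \tag{6}$$
where $Y_i$ is the current value of $c^+$ if the $i$th remaining patient receives treatment 1, and is 0 otherwise. We may write $c^+$ in place of $c$ because, when $c\le0$, treatment 2 can be substituted and its response ignored. It follows that $\Phi_t\ge c^+g_t$ and
$$\Phi_t(x)=\max\{c^+\alpha_{t+1}+\Phi_{t+1}(x),\ \ \Phi_{t+1}(x'),\ \ E\Phi_t(X)\}. \tag{7}$$
The value of information, $I_t=\Phi_t-c^+g_t\ge0$, therefore satisfies
$$I_t(x)=\max\{I_{t+1}(x),\ \ I_{t+1}(x')-c^+\alpha_{t+1},\ \ EI_t(X)+[Ec(X)^+-c^+]g_t\}. \tag{8}$$
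The quantity in square brackets is nonnegative. The third terms of (7) and (8) are absent if $d=0$. Unless otherwise stated, an inequality written without $x$ is asserted for all states.

As in Berry and Fristedt (1979) and Witmer (1986), we compare a strategy with its translates in time. The new difficulty is that an optimal strategy may leave treatment 2 and return to it many times.

LEMMA 2. (a) *If $\alpha_{v+i}\le\lambda\alpha_{u+i}$ for all $i\ge1$, then $\Phi_v\le\lambda\Phi_u$.*

(b) *$\Phi_t(x)$ is convex in $t$.*

(c) *If functions $f_t\ge0$ satisfy (7), with $\ge$ in place of equality, for all $t\ge v$, then $f_v\ge\Phi_v$.*

(d) *If $K1^*>0$, then in the initial state $c>0$ and $I_0=I_1>0$.*

PROOF. Part (a) is immediate from (6).

For (b), fix a strategy starting at time $t\ge1$, and let $\sigma$ be the index in (6) of its first assignment of treatment 1. Starting at $t-1$ and making this assignment twice adds $E[\alpha_{t+\sigma-1}Y_\sigma;\ \sigma<\infty]$ to the payoff. Starting at $t+1$ and omitting it subtracts $E[\alpha_{t+\sigma}Y_\sigma;\ \sigma<\infty]$. The first amount is at least the second, so $\Phi_{t-1}+\Phi_{t+1}\ge2\Phi_t$.

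For (c), the accumulated payoff plus the current value of $f$ is a nonnegative supermartingale under any strategy.

For (d), take an optimal strategy. Its first stage is finite, since otherwise it would use no data and an empty first stage would be optimal. If $c\le0$, treatment 2 could replace treatment 1 throughout this stage. So $c>0$, and moving treatment 1 to the front of the stage loses nothing. Hence $I_0=I_1$. If this value were 0, an empty first stage followed by treatment 1 would be optimal. □

The next lemma shows that an experiment worth starting when few patients remain is also worth starting when many remain, with no additional stages.

LEMMA 3. *Let $b\ge2$ be an integer. Suppose that $r_u\ge4b$ and that $r_t\le b$ for all $t\ge v$. Then, in every state with $c\ge0$,*
$$I_v\le\frac{21}{20}\,\frac{g_v}{g_u}\,I_u.$$

PROOF. By a *rule* we mean a plan that makes a bounded number of moves, none of them an assignment of treatment 1, and then stops. Let $J$ be the number of patients it treats and $C$ the final value of $c$, so that $EC=c$. Following a rule from time $u$, and then using the apparently better treatment, gives by (1)
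$$I_u/g_u\ge E[(1-J/(4b))\,C^+]-c. \tag{9}$$

Put $\beta=1-1/b$, and let $\phi(x)$ be the supremum of $E[\beta^JC^+]$ over rules. Then $\phi(x)$ is at least each of $c^+$, $\beta\phi(x')$, and (if $d\ge1$) $E\phi(X)$. Also $g_{t+1}\le\beta g_t$ for $t\ge v$. Lemma 2(c), with $f_t=g_t\phi$, gives
$$I_v\le g_v(\phi-c). \tag{10}$$

Fix a rule. We may assume that it stops as soon as $d=0$. Let $c_j$ be the conditional mean of $\theta_1-\theta_2$ given the initially pending responses and the next $j$ responses to treatment 2, whether or not these have been seen. Then $c_j$ is a martingale and $J$ is a stopping time for its filtration. Moreover, $C$ is the conditional mean of $c_J$ given what the rule has seen, and what it has seen determines $J$.

Let $A=\{J>2b\}$. Define a second rule that agrees with the first off $A$. On $A$ it continues from the $2b$th patient to the $3b$th, looks, and stops. A look is available because the first rule had not stopped. Denote the new final values by $\tilde J$ and $\tilde C$, and put
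$$H=E[c_{3b}^+;A],\qquad R=E\tilde C^-=E\tilde C^+-c.$$
Then $E[|c_{3b}|;A]\le H+R$. Apply Lemma 1 conditionally on all responses through the $2b$th, using the part appropriate to the sign of $c_{2b}$. Together with the monotonicity of $h$, this gives
$$E[c_j^+;A]\le H+\frac{(j-3b)^+}{b}(H+R),\qquad j>2b.$$
Since $c_j^+$ is a submartingale,
$$\begin{aligned}E[\beta^JC^+;A]&\le E[\beta^Jc_J^+;A]=\sum_{j>2b}(1-\beta)\beta^jE[c_J^+;\ 2b<J\le j]\\&\le\sum_{j>2b}(1-\beta)\beta^jE[c_j^+;A]\\&\le\beta^{2b+1}H+\beta^{3b+1}(H+R)\le e^{-2}H+\tfrac1{20}(H+R).\end{aligned}$$
Substituting $R=E[C^+;A^c]+H-c$, we obtain
$$E[\beta^JC^+]-c\le E[(\beta^J+\tfrac1{20})C^+;A^c]+(e^{-2}+\tfrac1{10})H-\tfrac{21}{20}c.$$

For $0\le j\le2b$ we have $\beta^j+\frac1{20}\le\frac{21}{20}(1-j/(4b))$, by convexity and a check of the endpoints. Also $e^{-2}+\frac1{10}<\frac{21}{20}\cdot\frac14$. Hence
$$E[\beta^JC^+]-c\le\tfrac{21}{20}\big\{E[(1-\tilde J/(4b))\,\tilde C^+]-c\big\}.$$
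Now apply (9) to the second rule, take the supremum over the first, and use (10). □

This already handles trials in which a minimum number of patients is guaranteed.

THEOREM 3. *Let $b\ge2$ be an integer. Suppose that $P(N\ge n)=1$, that $r_t\le b$ for all $t\ge n$, and that $EN\ge4b$. Then $K1^*=0$ for all $D$, $\theta_1$, and $\Pi$.*

PROOF. Otherwise $c>0$ and $I_0=I_1>0$ in the initial state, by Lemma 2(d). On $0\le t\le n$ the sequence $g_t$ is affine, so $I_t$ is convex there and $I_n\ge I_0$. But $g_n\le b\le g_0/4$, so Lemma 3 gives $I_n\le\frac{21}{80}I_0$, a contradiction. □

When $D$ is unrestricted, no constant below 2 can serve, either here or in Theorem 4.

EXAMPLE 2. In Example 1 take $n=2b-2$ and $z=b-\frac54$. In the units used there, $E[(\theta_2-\theta_1)\theta_2^j]=w_j-z$. Also
$$\sum_{j\ge0}\beta^j(j-z)=b/4>0.$$
Fix $J$ and $\varepsilon$ so that $\sum_{j<J}\beta^j(w_j-z)>0$. Give treatment 1 to the first $n$ patients, then treatment 2 until it fails or has been used $J$ times, and then treatment 1 again. This needs finitely many stages and has positive gain over treatment 1 for every $\eta$.

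Consider instead any strategy that gives treatment 2 to the first patient. As long as no failure occurs, it gives treatment 2 to a certain number $k\ge1$ of the first $n$ patients. After a failure, treatment 2 is inferior. Its gain from these $n$ patients is therefore at most $\sum_{j<k}(j-z)\le-\frac14$. Later patients contribute $O(\eta)$, so for small $\eta$ its total gain is negative.

Let $D$ be the least number of stages that permits a positive gain. Every optimal strategy then has a nonempty first stage beginning with treatment 1, so $K1^*>0$. Here $EN/\rho=2-2/b+\eta$.

We turn to general $Q$. For the next two lemmas suppose that $0<\rho<\infty$, put $b=\lceil\rho\rceil\ge2$ and $\beta=1-1/b$, and assume $r_0\ge21b$. Let $T$ be the first $t$ with $r_t\le b$. Then $1\le T<\infty$ and $g_T>0$. Define
$$\beta_t=1-\frac1{\max(r_t,b)},\qquad B(u,v)=\prod_{t=u}^{v-1}\beta_t.$$
By (1) and (2), $\beta_t$ is nonincreasing and $g_{t+1}\le\beta_tg_t$, with equality for $t<T$. For $t\ge T$ we have $r_t\le b$ and $\beta_t=\beta$.

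For $u\le v$ put
$$\lambda(u,v)=\max_{0\le j\le v-u}\Big(1-\frac j{21b}\Big)B(u+j,v).$$
The linear factor leaves room for the irregular part of $Q$, and convexity will let us recover what it gives away. Directly from the definition,
$$\lambda(u+1,v+1)\le\lambda(u,v), \tag{11}$$
$$\lambda(u,v+1)=\max\Big\{\beta_v\lambda(u,v),\ 1-\frac{v+1-u}{21b}\Big\}. \tag{12}$$

LEMMA 4. *For $0\le u<T$, $\Phi_T\le\lambda(u,T)\Phi_u$.*

PROOF. Write $n=T-u$ and $\lambda=\lambda(u,T)$. We use the inequality $b\alpha_{s+b}\le g_s$, which holds for every $s$.

CASE 1. $n\le15b$. For $t\ge u$ put $s=t+15b\ge T$. Then
$$\alpha_{t+19b+1}\le g_{s+3b}/b\le\beta^{3b}g_s/b\le e^{-3}\alpha_{s+1}\le\alpha_{t+1}/20.$$
By Lemma 2(a), $\Phi_{u+19b}\le\Phi_u/20$. Convexity now gives
$$\Phi_T\le\Big(1-\frac n{20b}\Big)\Phi_u\le\lambda\Phi_u.$$

CASE 2. $n\ge L$, where $L=15b+1$. For all $t\ge u$,
$$g_{t+n}\le B(t,t+n)g_t\le B(u,T)g_t\le\lambda g_t. \tag{13}$$
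Let $s$ be the first $t\ge u$ with $r_{t+1}<4b$. For $t\ge s$ we have $g_{t+1}\le4b\alpha_{t+1}$, and $\beta_j\le1-1/(4b)$ for $j>t$. Since $\beta^{-(b-1)}<e$,
$$\begin{aligned}\alpha_{t+n+1}&\le g_{t+n+1-b}/b\le4B(t+1,t+n+1-b)\,\alpha_{t+1}\\&\le4e\,B(t+1,t+L)\,B(t+L,t+n)\,\alpha_{t+1}\\&\le4e^{-11/4}B(u+L,T)\,\alpha_{t+1}.\end{aligned}$$
Now $4e^{-11/4}<0.256<11/42\le1-L/(21b)$. Hence
$$\alpha_{t+n+1}\le\lambda\alpha_{t+1} \tag{14}$$
for all $t\ge s$, and Lemma 2(a) gives $\Phi_{s+n}\le\lambda\Phi_s$. If $s=u$ we are done.

Otherwise $r_t\ge4b$ for $u\le t\le s$. We prove
$$I_{t+n}\le\lambda I_t \tag{15}$$
for $t=s,s-1,\dots,u$ in turn. By (13), inequality (15) implies $\Phi_{t+n}\le\lambda\Phi_t$, so the case $t=u$ completes the proof.

SUBCASE 2.1. *Inequality (14) holds at $t$*, as it does for $t=s$. Then $\Phi_{t+n}\le\lambda\Phi_t$. For $t=s$ this has been shown. For $t<s$ it follows from the same inequality at $t+1$, on comparing (7) at times $t+n$ and $t$ term by term and using induction on $d$. This is (15) in states with $c\le0$.

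In states with $c>0$, note that
$$g_{t+n}\le b\alpha_{t+n+1}\le\lambda b\alpha_{t+1}\le\lambda g_t/4.$$
Lemma 3 then gives $I_{t+n}\le\frac{21}{80}\lambda I_t$.

SUBCASE 2.2. *Inequality (14) fails at $t$.* Then $t<s$ and $-c^+\alpha_{t+n+1}\le-\lambda c^+\alpha_{t+1}$. Compare (8) at times $t+n$ and $t$. By (15) at $t+1$, each of the first two terms at time $t+n$ is at most $\lambda$ times the corresponding term at time $t$. The same holds for the third term, by (13) and induction on $d$. This proves (15). □

LEMMA 5. *For $0\le u<v\le T$, $\Phi_v\le\lambda(u,v)\Phi_u$.*

PROOF. We use downward induction on $v$, starting from Lemma 4, and for each $v$ induction on $d$. Let $u<v<T$, and consider which term of (7) equals $\Phi_v(x)$.

If it is the third, the induction on $d$ applies. If it is the second, then by (11)
$$\Phi_v(x)=\Phi_{v+1}(x')\le\lambda(u+1,v+1)\Phi_{u+1}(x')\le\lambda(u,v)\Phi_u(x).$$

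Suppose it is the first. Since $c^+\le\Phi_{v+1}(x)/g_{v+1}$ and $g_{v+1}=\beta_vg_v$,
$$\beta_v\Phi_v(x)\le\Phi_{v+1}(x)\le\lambda(u,v+1)\Phi_u(x).$$
If the maximum in (12) is $\beta_v\lambda(u,v)$, the result follows. If not, then $\Phi_{v+1}(x)\le\{1-(v+1-u)/(21b)\}\Phi_u(x)$, and convexity on $[u,v+1]$ gives
$$\Phi_v(x)\le\Big(1-\frac{v-u}{21b}\Big)\Phi_u(x)\le\lambda(u,v)\Phi_u(x).\qquad\square$$

We can now prove the main result.

THEOREM 4. *Let $Q$ be any distribution with finite mean, and let $P(N>m)>0$. Suppose that*
$$E(N-m\mid N>m)\ge21\lceil\rho_m\rceil. \tag{16}$$
*Then, for every $\theta_1$ and every state at time $m$, if treatment 1 is optimal for patient $m+1$, it is optimal to give treatment 1 to all remaining patients. If instead $E(N-m\mid N>m)<\rho_m$, this conclusion fails for some $\theta_1$ and some state.*

PROOF. By conditioning on $N>m$ we may take $m=0$. The last assertion follows from the prior used at the end of the proof of Theorem 1.

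Assume (16). We first show that
$$\Phi_1\le(g_1/g_0)\Phi_0. \tag{17}$$
If $\rho>0$, this is Lemma 5, because $\lambda(0,1)=\max\{1-1/r_0,\ 1-1/(21b)\}=g_1/g_0$.

If $\rho=0$, put $\psi_t=\min\{\Phi_u/g_u:\ u\le t,\ g_u>0\}$ and $f_t=g_t\psi_t$. We check the three inequalities required in Lemma 2(c). The first holds because $c^+\le\psi_{t+1}\le\psi_t$. The third holds because $E\Phi_u(X)\le\Phi_u(x)$ for each $u$. The second is trivial if $g_{t+1}=0$. Otherwise regularity gives, for each $u\le t$,
$$f_{t+1}(x')\le\frac{g_{t+1}}{g_{u+1}}\Phi_{u+1}(x')\le\frac{g_t}{g_u}\Phi_u(x),$$
so that $f_{t+1}(x')\le f_t(x)$. Thus $\Phi_1\le f_1$, which implies (17).

Let $W_t=\Phi_t-cg_t\ge0$ be the maximal gain over exclusive use of treatment 1. By (17), $W_1\le(g_1/g_0)W_0$. If treatment 1 is optimal for the first patient, then $W_0=W_1$ in the given state. Since $g_1<g_0$, this forces $W_0=0$. □

COMMENT. As $d\to\infty$, $\Phi_t$ increases to its value in the fully sequential trial. So (17), and with it the sufficiency of (16), holds in that setting too.

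COROLLARY. *Let $D\ge2$, and let $\theta_1$, $\Pi$, and $Q$ be arbitrary, with $EN<\infty$. There is an optimal strategy under which no patient $m+1$ satisfying (16) receives treatment 1 before the last stage. If $EN\ge21\lceil\rho\rceil$, then $K1^*=0$.*

PROOF. Take an optimal strategy. The first time it would give treatment 1 to such a patient, let it use up its remaining looks and give treatment 1 from then on. By Theorem 4 it remains optimal. The second assertion follows from (17) and Lemma 2(d). □

When $Q$ is regular every patient satisfies (16), and the Corollary reduces to Witmer's Theorem 8 and its corollary.
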